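# HIGHER ORDER BAHADUR–KIEFER REPRESENTATIONS OF M ESTIMATES BASED ON U FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

We expand the minimizer of a convex U statistic of fixed order $m$, based on i.i.d. observations, beyond its Bahadur representation. Suppose the population Hessian is positive definite and the subgradient is square integrable. If its conditional expectation given $j$ observations has an $L^2$ Taylor expansion of order $\kappa-j$ for each $j$, the remainder is almost surely $O(n^{-\kappa/2})$, up to logarithms. For bounded subgradients with jumps and sufficiently smooth conditional expectations, the remainder after $m$ terms has exact order $n^{-(2m+1)/4}(\log\log n)^{3/4}$. We find its constant and its limit law. Kiefer's laws for sample quantiles are the case $m=1$.

**Key Words and Phrases:** M estimates, U statistics, Bahadur representation, Hoeffding decomposition, law of the iterated logarithm, Hodges–Lehmann estimate, Oja median.

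**AMS Subject classification:** Primary 62F12; Secondary 60F05, 60F15, 62G30.

## 1. Introduction.

Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution $F$. For a symmetric kernel $h$, write $U_nh$ for its U statistic. Let $q(\theta,x_1,\ldots,x_m)$ be symmetric in the $x_i$ and convex in $\theta\in\mathbb R^d$, with subgradient $g$. A minimizer $\theta_n$ of $Q_n(\theta)=U_nq(\theta)$ is an $M_m$ estimate of the minimizer $\theta_0$ of $Q(\theta)=Eq(\theta)$. Put $H=\nabla^2Q(\theta_0)$. Extending the result of Niemiro (1992) for $m=1$, Bose (1996, Theorem 5; see also 1998) proved that almost surely

$$\theta_n-\theta_0=-H^{-1}U_ng(\theta_0)+O\big(n^{-(3+s)/4}(\log n)^{1/2}(\log\log n)^{(1+s)/4}\big).\tag{1.1}$$

He assumed that $\nabla Q$ is linear up to $O(|\theta-\theta_0|^{(3+s)/2})$ and that $E|g(\theta)-g(\theta_0)|^2=O(|\theta-\theta_0|^{1+s})$. He also required moments of order $r>(8+d(1+s))/(1-s)$ if $0\le s<1$, and a bounded $g$ if $s=1$. When $g$ jumps, as for U quantiles and Oja's median, this gives the power $n^{-3/4}$ of Bahadur (1966), whatever $m$ is.

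The exact laws for sample quantiles are due to Kiefer (1967). For $m=1$, He and Shao (1996) and Arcones and Mason (1997) obtained iterated logarithm rates under local regularity or entropy conditions. The work closest to ours is Arcones (1996) on U quantiles. He showed that the local variance of the first Hoeffding projection decides the order of the remainder in (1.1), which can be as small as for a differentiable functional. The idea of reading the rate from a projection is his. Second order results for Wilcoxon statistics are in Jurečková (1973), Antille (1976) and Omelka (2007). Brunel (2025) gives first order theory for constrained convex $M_m$ estimates.

We use all the projections. The $j$th is of size $n^{-j/2}$, so it needs $j$ fewer derivatives than $\nabla Q$ to reach a given accuracy. Theorem 1 turns this into an expansion with any number of terms, under Taylor conditions on each projection. It contains (1.1) under weaker assumptions.

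Theorem 2 treats bounded subgradients that jump. If the lower projections are smooth enough, the expansion has $m$ terms, and Kiefer's two laws hold for the remainder with $n^{-3/4}$ replaced by $n^{-(2m+1)/4}$. When the coefficients of the expansion are bounded, no polynomial in U statistics with bounded kernels improves this power. For the usual Hodges–Lehmann estimate with a Lipschitz density of bounded variation, the power is $n^{-5/4}$. To our knowledge these laws, at powers beyond $n^{-1}$, are new even for U quantiles. Throughout, $m$ and $d$ are fixed.

The results and examples are in Section 2. The proofs are in Section 3, which ends with five lemmas.

## 2. Main results and examples.

Take $\theta_0=0$. The subgradient $g$ is chosen measurable and symmetric, and $\theta_n$ is any measurable minimizer. We always assume the following.

(I) $q$ is convex in $\theta$, and $Q$ is finite with unique minimizer $0$.

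(II) $E|g(\theta,X_1,\ldots,X_m)|^2<\infty$ for $\theta$ near $0$.

(III) $H$ exists and is positive definite.

For $0\le j\le m$ let $g_j(\theta,x_1,\ldots,x_j)=Eg(\theta,x_1,\ldots,x_j,X_{j+1},\ldots,X_m)$. Thus $g_0(0)=0$. For a kernel $h$ of order $j$, let $\pi_jh$ be obtained by centring $h$ in each argument, with $\pi_0$ the identity. A kernel with $h=\pi_jh$ is *canonical*. Hoeffding's decomposition reads $U_ng=\sum_{j=0}^m\binom mjU_n\pi_jg_j$. Put

$$\ell(x)=-mH^{-1}g_1(0,x),\quad \Sigma=E\ell\ell^T,\quad L_n=2\log\log n,\quad\delta_n=(L_n/n)^{1/2}.$$

Fix $\kappa>1$. For each $j$, let $P_j(\theta)$ be an $\mathbb R^d$ valued polynomial in $\theta$ with no constant term, whose coefficients are square integrable symmetric kernels of order $j$. The linear part of $P_0$ is $H\theta$. Let

$$\rho_j(\theta)=g_j(\theta)-g_j(0)-P_j(\theta),$$

and let $A_{j,\delta}$ be a measurable symmetric majorant of $\sup_{|\theta|\le\delta}|\rho_j(\theta)|$. The main condition is, as $\delta\to0$,

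(IV) $\|A_{j,\delta}\|_2=O(\delta^{\kappa-j})$ for $0\le j\le m$.

Call level $j$ *subcritical* if this bound holds with an exponent larger than $\kappa-j$, and *critical* otherwise. When $P_j=0$, Lemma 1 below shows that it suffices to check the bound pointwise in $\theta$. In particular, by (II), every level $j>\kappa$ is subcritical with $P_j=0$.

The next two conditions concern only the critical levels $j\ge1$. They are to hold for some $C$, some $\epsilon>0$ and all small $\delta$.

(V) $\|A_{j,\delta}I(A_{j,\delta}>C\delta^{\kappa-j-1})\|_2\le C\delta^{\kappa-j+\epsilon}$.

(VI) $\|A_{j,\delta}I(A_{j,\delta}>\delta^{\kappa-j-1+\epsilon})\|_2\le C\delta^{\kappa-j+\epsilon}$, and for $|\theta|,|\theta'|\le\delta$,
$$\|\rho_j(\theta)-\rho_j(\theta')\|_2\le C\delta^{\kappa-j}(|\theta-\theta'|/\delta)^\epsilon .$$

The terms of the expansion come from formal inversion, as in the smooth theory (Bhattacharya and Ghosh (1978)). Let

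$$\Psi_n(z,\theta)=z\,U_ng(0)+\sum_{j=0}^mz^j\binom mjU_n\pi_jP_j(\theta).$$

Define $T_{n,1},T_{n,2},\ldots$ by the identity $\Psi_n(z,\sum_kz^kT_{n,k})=0$ of formal power series in $z$. The coefficient of $z^k$ is $HT_{n,k}$ plus an expression in the earlier terms. So each $T_{n,k}$ is a fixed polynomial in finitely many U statistics. If $D(x)\theta$ is the linear part of $P_1$ and $P_0^{(2)}$ is the quadratic part of $P_0$, then

$$T_{n,1}=-H^{-1}U_ng(0),\qquad T_{n,2}=-H^{-1}\{m(U_nD-ED)T_{n,1}+P_0^{(2)}(T_{n,1})\}.$$

Let $K$ be the largest integer smaller than $\kappa$, and put

$$R_n=\theta_n-T_{n,1}-\cdots-T_{n,K}.$$

**THEOREM 1.** *Suppose (IV) holds.*

*(a) Almost surely, $R_n=O(n^{-\kappa/2}(\log n)^{1+m/2})$.*

*(b) If (V) holds, then almost surely $R_n=O(\delta_n^{\kappa-J}(n^{-1}\log n)^{J/2})$. Here $J$ is the largest critical level, or $0$ if there is none.*

*(c) If (VI) holds, then $R_n=O_P(n^{-\kappa/2})$, and almost surely $R_n=O((n^{-1}\log\log n)^{\kappa/2})$.*

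To recover (1.1), take $\kappa=(3+s)/2$, $P_0(\theta)=H\theta$ and $P_j=0$ for $j\ge1$. Keep Bose's condition on $\nabla Q$. For $s<1$ the levels $j\ge2$ are subcritical, so his variance and moment conditions are needed only for $g_1$. Moreover, any $r>4/(1-s)$ suffices. Indeed $\|A_{1,\delta}\|_r=O(1)$ by Lemma 1, and (V) follows from $EA^2I(A>b)\le b^{2-r}EA^r$. For $s=1$ and bounded $g$, his variance condition makes level 2 subcritical, and (V) is trivial at level 1. In both cases (b) gives (1.1).

For the exact laws, fix $1\le J\le m$, let $\kappa=J+\frac12$, and take $P_j=0$ for $j\ge J$. Then $K=J$. The following condition describes a jump at level $J$.

(VII) For $\theta,\theta'$ near $0$ and all $x_1,\ldots,x_J$, we have $|g_J(\theta,x_1,\ldots,x_J)|\le C$ and
$$E|g_J(\theta,x_1,\ldots,x_{J-1},X)-g_J(\theta',x_1,\ldots,x_{J-1},X)|\le C|\theta-\theta'|.$$
Further, $\Gamma(u)=\lim_{\delta\downarrow0}\delta^{-1}E\rho_J(\delta u)\rho_J(\delta u)^T$ exists for every $u\in\mathbb R^d$.

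**THEOREM 2.** *Suppose that levels $0,\ldots,J-1$ are subcritical for $\kappa=J+\frac12$, that (VII) holds, and that $\Sigma$ is nonsingular. Put $c_J=\binom mJ\sqrt{J!}$.*

*(a) With independent $\xi\sim N(0,\Sigma)$ and $N\sim N(0,I_d)$,*
$$n^{(2J+1)/4}R_n\Rightarrow c_JH^{-1}\Gamma(\xi)^{1/2}N.$$

*(b) For each $w\in\mathbb R^d$, almost surely*
$$\limsup_{n\to\infty}\frac{n^{(2J+1)/4}\,w^TR_n}{(\log\log n)^{3/4}}=\frac{2^{5/4}}{3^{3/4}}\,c_J\max_{|z|=1}\{w^TH^{-1}\Gamma(\Sigma^{1/2}z)H^{-1}w\}^{1/2}.$$

*(c) Suppose also that $\Gamma\not\equiv0$, and that $g(0)$ and the coefficients of the $P_j$ are bounded. Then no fixed polynomial $\Phi_n$ in finitely many U statistics with bounded kernels satisfies $\theta_n-\Phi_n=o_P(n^{-(2J+1)/4})$.*

When $\kappa>2$, Theorem 1 also identifies the remainder in (1.1) itself. Let $\omega(x)=(\ell(x),D(x)-ED)$, with covariance matrix $\Omega$. For a vector $t$ and a matrix $S$, let $\mathcal B(t,S)=-H^{-1}\{mSt+P_0^{(2)}(t)\}$.

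**COROLLARY 1.** *Suppose (IV) holds for some $\kappa>2$. Then $n(\theta_n-T_{n,1})\Rightarrow\mathcal B(\omega^*)$, where $\omega^*\sim N(0,\Omega)$. Almost surely, $n(\theta_n-T_{n,1})/L_n$ is bounded and has cluster set $\{\mathcal B(\Omega^{1/2}z):|z|\le1\}$.*

**EXAMPLE 1.** (U quantiles.) Let $h$ be a real symmetric kernel of order $m$, and let $\theta_0$ be the $\alpha$ quantile of $h(X_1,\ldots,X_m)$. Take $q=|h-\theta|-|h|-(2\alpha-1)\theta$, so that $g=2\{I(h\le\theta)-\alpha\}$. Let $G_j(\theta\mid x_1,\ldots,x_j)$ be the conditional distribution function of $h$ given its first $j$ arguments.

Assume that for each $j<m$, $G_j$ has $m-j$ derivatives near $\theta_0$, and that these are bounded and Lipschitz uniformly in the $x_i$. Assume also that $f=G_0'(\theta_0)$ and $\zeta^2=\operatorname{Var}G_1(\theta_0\mid X)$ are positive.

With Taylor polynomials of degree $m-j$ we have $A_{j,\delta}=O(\delta^{m-j+1})$. So these levels are subcritical for $\kappa=m+\frac12$. Condition (VII) holds with $J=m$ and $\Gamma(u)=4f|u|$, while $H=2f$ and $\Sigma=m^2\zeta^2/f^2$. Hence the remainder after $m$ terms satisfies

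$$f\,n^{(2m+1)/4}R_n\Rightarrow(m!\,m\zeta)^{1/2}|N_1|^{1/2}N_2,$$

$$\limsup_{n\to\infty}\ \pm\frac{f\,n^{(2m+1)/4}R_n}{(\log\log n)^{3/4}}=\frac{2^{5/4}}{3^{3/4}}(m!\,m\zeta)^{1/2}\quad\text{a.s.},$$

where $N_1,N_2$ are independent standard normal. Theorem 2(c) also applies. For $m=1$ we have $\zeta^2=\alpha(1-\alpha)$, and these are Kiefer's laws.

For the Hodges–Lehmann estimate of order $m$, $h=m^{-1}\sum x_i$ and $G_j=F^{*(m-j)}(m\theta-x_1-\cdots-x_j)$. Suppose $F$ has a Lipschitz density $\varphi$ with $\int|\varphi'|<\infty$. The $k$th derivative of $F^{*k}$ is $\varphi*\varphi'*\cdots*\varphi'$, which is bounded and Lipschitz. So this one condition on $F$ gives the required smoothness for every $m$. It does the same for the Bickel–Lehmann kernel $|x_1-x_2|$.

**EXAMPLE 2.** (Rank regression.) Let $y_i=a+\theta_0^Tx_i+e_i$, where $x_i\in\mathbb R^d$ is bounded with nonsingular covariance. Let $e_i$ be independent of $x_i$, with a density $\varphi$ as above. The Wilcoxon estimate corresponds to $q=|y_1-y_2-\theta^TW|-|y_1-y_2|$, where $W=x_1-x_2$. Here
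$$g=W\operatorname{sign}\{(\theta-\theta_0)^TW-e_1+e_2\}.$$
Integrating over the errors shows that $g_1$ has one bounded Lipschitz derivative and $g_0$ has two. Thus Theorem 2 holds with $J=2$, $f=\int\varphi^2$, and
$$H=2fEWW^T,\qquad\Gamma(u)=4fE[WW^T|u^TW|],\qquad\Sigma=(12f^2\operatorname{Cov}x_1)^{-1}.$$
Omelka (2007) found the limit law of the second term of this expansion. Theorem 2 shows that what is left has exact order $n^{-5/4}(\log\log n)^{3/4}$.

**EXAMPLE 3.** (Oja's median.) Here $m=d$ and $q=|\det(x_1-\theta,\ldots,x_d-\theta)|$. Again take $\theta_0=0$.

**PROPOSITION 1.** *Let $d\ge3$ and assume (I) and (III). Suppose $F$ has a $C^4$ density $\varphi$ with $\varphi(0)>0$, whose derivatives of orders $0$ to $4$ decrease faster than every power. Then Corollary 1 applies, and $\limsup n|\theta_n-T_{n,1}|/\log\log n$ is almost surely a finite positive constant.*

*Proof.* The function $Q(\theta)=\int|\det(y_1,\ldots,y_d)|\prod\varphi(y_i+\theta)\,dy$ is $C^4$, so $A_{0,\delta}=O(\delta^3)$ with $P_0$ quadratic. Next, $g_1(\theta,x)=\nabla_\theta[\chi(x-\theta,\theta)]$ for $x\ne\theta$, where

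$$\chi(v,\theta)=\int|\det(v,y_2,\ldots,y_d)|\prod_{i\ge2}\varphi(y_i+\theta)\,dy .$$

For an invertible matrix $S$, a change of variables gives
$$\chi(Sv,\theta)=|\det S|^d\int|\det(v,y_2,\ldots,y_d)|\prod_{i\ge2}\varphi(Sy_i+\theta)\,dy.$$
Taking $S=I+uv^T/|v|^2$ with $u$ small shows that $\chi$ is $C^4$ on $\{v\ne0\}$. It is also homogeneous of degree one in $v$. So for $k\le2$ and bounded $\theta$, the $k$th derivative of $g_1$ in $\theta$ is $O(|x-\theta|+|x-\theta|^{-k})$.

Take $P_1=D(x)\theta$ with $D=\nabla_\theta g_1(0,\cdot)$, which is square integrable since $d\ge3$. Then $A_{1,\delta}\le C\delta^2(|x|+|x|^{-2})$ for $|x|>2\delta$, and $A_{1,\delta}\le C\delta/|x|$ otherwise. Hence $\|A_{1,\delta}\|_2=O(\delta^{3/2})$.

Write the determinant as $Z+\theta^TY$. Then $\|g(\theta)-g(0)\|_2^2\le4E|Y|^2I(|Z|\le|\theta||Y|)$. Now $|Z|$ is the product over $i$ of the distances from $X_i$ to the span of its predecessors. The one dimensional projections of $X$ have uniformly bounded densities, so $P(|Z|\le t)\le Ct^{1/d}$. As $Y$ has all moments, $\|g(\theta)-g(0)\|_2=O(|\theta|^\epsilon)$ for some $\epsilon>0$. Thus (IV) holds for some $\kappa>2$, with $P_j=0$ for $j\ge2$.

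It remains to show that $\mathcal B$ does not vanish on the range of $\Omega$. By continuity this range contains $\omega(x)$ for all small $x\ne0$. Put $\chi_0=\chi(\cdot,0)$, which is even and positive off the origin. As $x\to0$,
$$g_1(0,x)=-\nabla\chi_0(x)+O(|x|),\qquad D(x)=\nabla^2\chi_0(x)+O(1).$$
So we may fix a small $y$ with $u=\ell(y)\ne0$. If $\mathcal B$ vanished on the range, polarizing at $\omega(x),\omega(y)$ would show that $\nabla^2\chi_0(x)u$ stays bounded as $x\to0$. Being homogeneous of degree $-1$, it would vanish identically. Then $u^T\nabla\chi_0$ would be constant off the origin. But it equals $\pm\chi_0(u)\neq0$ at $\pm u$. ∎

We do not determine the exact order for the planar Oja median.

## 3. Proofs.

Constants $C$ and exponents $\eta>0$ may change from line to line. Put $\hat\theta_n=\sum_{k\le K}T_{n,k}$ and $\nu_{n,j}(t)=U_n\pi_j\rho_j(t)$. We use the law of the iterated logarithm of Arcones and Giné (1995): for a square integrable symmetric kernel $h$ of order $j$,

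$$U_n\pi_jh=O(\delta_n^j)\quad\text{almost surely}.\tag{3.1}$$

Its variance shows that this statistic is also $O_P(n^{-j/2})$.

**PROOF OF THEOREM 1.** By (3.1) and induction, $T_{n,k}=O(\delta_n^k)$ and $\hat\theta_n=U_n\ell+O(\delta_n^2)$. So $|\hat\theta_n|\le(M-1)\delta_n$ eventually, where $M=2+\|\Sigma\|^{1/2}$.

In the polynomial $z\mapsto\Psi_n(z,\sum_{k\le K}z^kT_{n,k})$, the coefficient of $z^k$ is zero for $k\le K$ and $O(\delta_n^k)$ otherwise. Hence $\Psi_n(1,\hat\theta_n)=O(\delta_n^{K+1})$. The Jacobian of $\Psi_n(1,\cdot)$ is $H+O(\delta_n)$ on balls of radius $O(\delta_n)$. By Hoeffding's decomposition, uniformly on such balls,

$$U_ng(t)=\{H+O(\delta_n)\}(t-\hat\theta_n)+\sum_{j=0}^m\binom mj\nu_{n,j}(t)+O(\delta_n^{K+1}).\tag{3.2}$$

Let $(n_i)$ satisfy $\liminf n_{i+1}/n_i>1$, and consider $n_i\le n\le2n_i$. Let $\Lambda_i$ be the part of the lattice $n_i^{-\kappa}\mathbb Z^d$ in the ball $|t|\le M\delta_{n_i}$. Apply Lemma 4 below at sample size $n_i$, with $\delta=M\delta_{n_i}$ and $p=L_{n_i}$. Note that $\sum e^{-L_{n_i}}$, $\sum(\log n_i)^{-3/2}$ and $\sum n_i^{-\eta}$ are finite. For $j\ge1$, the Borel–Cantelli lemma gives the following almost sure bounds on $\max_{\Lambda_i}|\nu_{n,j}|$.

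- At a subcritical level it is $O(n^{-\kappa/2-\eta})$, by Lemma 4(i) and Chebyshev's inequality.
- Under (IV) it is $O((\log n)^{3/4}(n^{-1}\log n)^{j/2}\delta_n^{\kappa-j})$, for the same reason.
- Under (V) it is $O((n^{-1}\log n)^{j/2}\delta_n^{\kappa-j})$, by Lemma 4(ii).
- Under (VI) it is $O(\delta_n^\kappa)$, by Lemma 4(iii).

The term $\nu_{n,0}=\rho_0$ is $O(\delta_n^\kappa)$, and is $O(n^{-\kappa/2-\eta})$ if level 0 is subcritical.

Take $n_i=2^i$, and let $r_n$ be the almost sure rate claimed in (a), (b) or (c). Then $\delta_n^\kappa=O(r_n)$ and $r_n=o(\delta_n)$. By (3.2), there is a finite random $C$ such that, eventually,
$$|U_ng(t)-H(t-\hat\theta_n)|\le Cr_n$$
at all points of $\Lambda_i$ within any fixed multiple of $r_n$ from $\hat\theta_n$. The mesh of $\Lambda_i$ is $o(r_n)$, and $U_ng$ is a subgradient of $Q_n$. Lemma 2 now gives $\theta_n-\hat\theta_n=O(r_n)$.

For the bound in probability, repeat the argument at a single $n$, with $n^{-1/2}$ in place of $\delta_n$ and with $M$ and $p$ large constants. ∎

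**PROOF OF COROLLARY 1.** By Theorem 1(a) and (3.1), $\theta_n-T_{n,1}=\mathcal B(U_n\omega)+o(n^{-1})$ almost surely. The map $\mathcal B$ is homogeneous of degree two. Apply the central limit theorem and the finite dimensional compact law of the iterated logarithm to $U_n\omega$. ∎

**PROOF OF THEOREM 2.** By (VII), $\|\rho_J(t)-\rho_J(t')\|_2^2\le C|t-t'|$. With Lemma 1, this gives (IV) and (VI) at level $J$, with $\epsilon=\frac14$. Every other level is subcritical.

The maps $u\mapsto\delta^{-1}E\rho_J(\delta u)\rho_J(\delta u)^T$ are uniformly Lipschitz on bounded sets. So they converge locally uniformly, and $\Gamma$ is continuous and positively homogeneous of degree one. Each term of $\pi_J\rho_J(t)-\rho_J(t)$ integrates out at least one argument, so this difference is uniformly $O(|t|)$.

Consequently, for bounded $u,u'$ and a fixed vector $\beta$, the kernel
$$h=\beta^T\pi_J\{\rho_J(\delta u)-\rho_J(\delta u')\}$$
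satisfies the conditions of Lemma 5, with $\delta^{-1}Eh^2\le C|u-u'|$. If $u'=0$, then $\delta^{-1}Eh^2\to\beta^T\Gamma(u)\beta$ uniformly. Also, $\ell$ is bounded, since $g_1$ is an average of $g_J$.

*Step 1: reduction to one projection.* Keep the notation of the previous proof, and let $\tau_i=L_{n_i}^{-5\kappa}$. Let $\mathcal N_i$ be a $\tau_i$-net of the ball $|u|\le M$ with $O(\tau_i^{-d})$ points, and add $\delta_{n_i}\mathcal N_i$ to $\Lambda_i$. Put $x_n=U_n\ell/\delta_{n_i}$. Let $u_n$ be a point of $\mathcal N_i$ nearest to $x_n$, and put $t_n=\delta_{n_i}u_n$.

Points $t\in\Lambda_i$ within $O(\delta_n^\kappa)$ of $\hat\theta_n$ are eventually within $\tau_iM\delta_{n_i}$ of $t_n$. At these points Lemma 4(iii) gives
$$\nu_{n,J}(t)-\nu_{n,J}(t_n)=O(\delta_n^\kappa\tau_i^{1/8})=o(n^{-\kappa/2}).$$
Thus (3.2) becomes $U_ng(t)=H(t-\hat\theta_n)+\binom mJ\nu_{n,J}(t_n)+o(n^{-\kappa/2})$. Since $\nu_{n,J}(t_n)=O(\delta_n^\kappa)$, we may apply Lemma 2 with centre $\hat\theta_n-\binom mJH^{-1}\nu_{n,J}(t_n)$. Almost surely,

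$$R_n=-\binom mJH^{-1}\nu_{n,J}(t_n)+o(n^{-\kappa/2}).\tag{3.3}$$

*Step 2: the limit law.* Run Step 1 at a single $n$, with $n^{-1/2}$ in place of $\delta_{n_i}$ and a fixed $\tau$-net. Given $\gamma>0$, choose $M$ large, then $p$ large, then $\tau$ small. With probability at least $1-\gamma$ for large $n$, the error in (3.3) is then at most $\gamma n^{-\kappa/2}$. Here $t_n=n^{-1/2}u(\xi_n)$, where $\xi_n=n^{1/2}U_n\ell$ and $u(\cdot)$ is the nearest net point.

For each fixed $u$, Lemma 5, the method of moments and the Cramér–Wold device give
$$\big(\xi_n,\ n^{\kappa/2}\nu_{n,J}(n^{-1/2}u)\big)\Rightarrow\big(\xi,\ \sqrt{J!}\,\Gamma(u)^{1/2}N\big).$$
The finitely many cells of $u(\cdot)$ have boundaries of Lebesgue measure zero. Hence $n^{\kappa/2}\nu_{n,J}(t_n)\Rightarrow\sqrt{J!}\,\Gamma(u(\xi))^{1/2}N$. Letting $\gamma\to0$, with $M\to\infty$ and $\tau\to0$, proves (a).

*Step 3: the upper bound in (b).* Put $\beta=-H^{-1}w$, $\Gamma_w(u)=\beta^T\Gamma(u)\beta$ and $\mu=\max_{|z|=1}\Gamma_w(\Sigma^{1/2}z)^{1/2}$. Define

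$$y_n(u)=\binom{n_i}J^{1/2}(\delta_{n_i}L_{n_i})^{-1/2}\beta^T\nu_{n,J}(\delta_{n_i}u).$$

By (3.3),

$$w^TR_n=\{c_J+o(1)\}\,n_i^{-\kappa/2}L_{n_i}^{3/4}\{y_n(u_n)+o(1)\}.\tag{3.4}$$

Consider $L_{n_i}^{1/2}\{a^Tx_n+by_n(u)\}$ and $L_{n_i}^{1/2}\{y_n(u)-y_n(u')\}$. Each is a reverse martingale in $n\ge n_i$. At $n=n_i$ each is a variable $V$ as in Lemma 5, with its own parameter $v$.

Take $p=\lceil(1+\gamma)\log\log n_i\rceil$, and note that $(2p-1)!!\le\sqrt2(2p/e)^p$. By Doob's inequality for the $2p$th power, the supremum of the absolute value of such a martingale exceeds $\{2p(v+\gamma)\}^{1/2}$ with probability at most $3e^{-p}$. This remains summable in $i$ after a union over the $O(\tau_i^{-2d})$ pairs in $\mathcal N_i$. Let $\gamma\downarrow0$ along a sequence. Almost surely, for all rational $(a,b)$ and uniformly over $u,u'\in\mathcal N_i$,

$$|a^Tx_n+by_n(u)|\le\{a^T\Sigma a+b^2\Gamma_w(u)\}^{1/2}+o(1),\tag{3.5}$$

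$$|y_n(u)-y_n(u')|\le C|u-u'|^{1/2}+o(1).\tag{3.6}$$

The right side of (3.5) is the support function of an ellipsoid. So along net points tending to $u$, every limit point of $(x_n,y_n(\cdot))$ has the form

$$\big(\Sigma^{1/2}z,\ \Gamma_w(u)^{1/2}t\big),\qquad|z|^2+t^2\le1.\tag{3.7}$$

For the net points $u_n$ we have $u=\Sigma^{1/2}z$. By homogeneity,
$$\limsup|y_n(u_n)|\le\mu\max_{0\le r\le1}\{r(1-r^2)\}^{1/2}=2^{1/2}3^{-3/4}\mu.$$
Take $n_i=\lceil\lambda^i\rceil$ and $n_i\le n<n_{i+1}$ in (3.4), and let $\lambda\downarrow1$. This bounds the upper limit in (b), even with $|w^TR_n|$ in place of $w^TR_n$. In particular, it settles the case $\mu=0$.

*Step 4: the lower bound in (b).* Let $\mu>0$. Choose $z_*$ with $|z_*|^2=\frac13$ that maximizes $\Gamma_w(\Sigma^{1/2}z)$ on this sphere. Put
$$u_*=\Sigma^{1/2}z_*,\quad t_*=\sqrt{2/3},\quad a=\Sigma^{-1/2}z_*,\quad b=t_*\Gamma_w(u_*)^{-1/2}.$$
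For a small $\gamma>0$ take $n_i=\lceil\exp(i^{1+\gamma})\rceil$, and include $u_*$ in every net. Then $V_i=L_{n_i}^{1/2}\{a^Tx_{n_i}+by_{n_i}(u_*)\}$ is of the form in Lemma 5, with $v=v_i\to1$.

Let $V_i'$ be the statistic of that lemma with the same kernels and the same $\delta$, computed from the observations with indices in $(n_{i-1},n_i]$. The $V_i'$ are independent. Orthogonality of canonical terms gives $E(V_i-V_i')^2=O(n_{i-1}/n_i)$, which is summable. So $V_i-V_i'\to0$ almost surely.

Take $p=\lfloor(1-3\gamma)\log\log n_i\rfloor$, and let $P^*$ have density proportional to $(V_i')^{2p}$. By Lemma 5, the first, second and fourth moments of $Y=V_i'/(2pv_i)^{1/2}$ under $P^*$ tend to $0$, $1$ and $1$. Thus the law of $Y$ tends to the uniform law on $\{-1,1\}$, and $P^*(|Y-1|\le\gamma)\ge\frac13$ eventually. Undoing the change of measure,

$$P(Y\ge1-\gamma)\ge\frac{E(V_i')^{2p}}{3(1+\gamma)^{2p}(2pv_i)^p}\ge C^{-1}e^{-(1+2\gamma)p}.$$

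Since $(1+2\gamma)(1-3\gamma)(1+\gamma)<1$, these probabilities have an infinite sum. The second Borel–Cantelli lemma gives $\limsup V_i/L_{n_i}^{1/2}\ge1-4\gamma$.

Hence some limit point (3.7), with $u=u_*$, satisfies $z^Tz_*+tt_*\ge1-4\gamma$. This forces $|z-z_*|^2+(t-t_*)^2\le8\gamma$, a use of strict convexity familiar from Finkelstein (1971). Along this subsequence $|u_n-u_*|\le C\gamma^{1/2}+o(1)$. By (3.6),
$$\limsup y_n(u_n)\ge\Gamma_w(u_*)^{1/2}t_*-C\gamma^{1/4}=2^{1/2}3^{-3/4}\mu-C\gamma^{1/4}.$$
Use (3.4) at $n=n_i$ and let $\gamma\downarrow0$. This proves (b).

*Step 5: optimality.* Group the terms in a product of two U statistics by the number of shared indices. The product becomes a combination of U statistics whose coefficients are bounded rational functions of $n$. Expanding these in powers of $1/n$ and using Hoeffding's decomposition,

$$\Phi_n-\hat\theta_n=\sum_{2l+j\le J}n^{-l}U_nh_{l,j}+O_P(n^{-(J+1)/2}),$$

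where $h_{l,j}$ is a fixed bounded canonical kernel of order $j$ (a constant if $j=0$). If all $h_{l,j}$ vanish, then $n^{\kappa/2}(\theta_n-\Phi_n)$ has the nonzero limit in (a).

Otherwise, let $k$ be the least value of $2l+j$ with $h_{l,j}\ne0$. For canonical square integrable kernels, the variables $n^{j/2}U_nh_{l,j}$ converge jointly to multiple Wiener integrals with second moments $j!E|h_{l,j}|^2$, and integrals of different orders are orthogonal (Dynkin and Mandelbaum (1983)). So $n^{k/2}(\theta_n-\Phi_n)$ has a nonzero limit. As $k<\kappa$, (c) follows. ∎

The first two lemmas are quantitative forms of the convexity arguments of Niemiro (1992) and Hjort and Pollard (1993).

**LEMMA 1.** *Let $G$ be monotone, that is, $(G(t)-G(t'))^T(t-t')\ge0$. Then $\sup_{|t|\le\delta}|G(t)|\le(2\sqrt d+1)\max_v|G(v)|$, where $v$ runs over the $2d$ points on the coordinate axes with $|v|=2\sqrt d\,\delta$. This applies to $g_j$ and to $g_j-g_j(0)$.*

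**PROOF.** Given $|t|\le\delta$, choose $v$ with $G(t)^Tv\ge2\delta|G(t)|$. Then
$$\delta|G(t)|\le G(t)^T(v-t)\le G(v)^T(v-t)\le(2\sqrt d+1)\delta|G(v)|.$$
Subgradients of convex functions are monotone, and so are their averages. ∎

**LEMMA 2.** *There is a constant $C_0$, depending only on $H$, with the following property. Let $G$ be a subgradient of a finite convex function $\psi$ on $\mathbb R^d$. Suppose each point of the sphere with centre $a$ and radius $C_0r$ is within $r$ of some $t$ satisfying $|G(t)-H(t-a)|\le r$. Then $\psi$ attains its minimum, and all its minimizers are within $2C_0r$ of $a$.*

**PROOF.** Let $\lambda$ be the least eigenvalue of $H$, and put $C_0=1+(3+3\|H\|)/\lambda$. Suppose $|\theta-a|>2C_0r$. Put $u=(\theta-a)/|\theta-a|$, and take $t$ as in the hypothesis, within $r$ of $a+C_0ru$. Then
$$G(t)=C_0rHu+e_1,\qquad\theta-t=bu+e_2,$$
where $|e_1|\le(1+\|H\|)r$, $|e_2|\le r$ and $b>C_0r$. Therefore
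$$\psi(\theta)-\psi(t)\ge G(t)^T(\theta-t)\ge br(C_0\lambda-2-3\|H\|)>0.$$
Since $|t-a|\le2C_0r$, the result follows. ∎

The next lemma follows the method of Arcones and Giné (1993). Minsker and Yao (2026) have related bounds for kernels of growing order.

**LEMMA 3.** *Let $\mathcal H$ be a finite class of real symmetric kernels of order $j\ge1$. Let $n\ge j$, $p\ge2$ and $\lambda=p+\log|\mathcal H|$. Then*
$$\Big\|\sup_{k\ge n}\max_{h\in\mathcal H}|U_k\pi_jh|\Big\|_p\le C_j(\lambda/n)^{j/2}S,$$
*where $S$ may be taken as follows:*

*(i) $S=\|A\|_2$, if $p=2$ and all $|h|\le A$;*

*(ii) $S=\|A\|_2+B(p/n)^{1/2}$, if all $|h|\le A\le B$ for a constant $B$;*

*(iii) $S=\max\|h\|_2+B(\lambda/n)^{1/2}$, if all $|h|\le B$.*

**PROOF.** Doob's inequality for reverse martingales reduces the claim to $k=n$. We use the decoupling inequality (de la Peña and Giné (1999), Theorem 3.1.1). It bounds the $L^p$ norm of a Banach space valued U statistic by $C_j$ times that of the same sum over distinct indices, with the $l$th argument drawn from an independent copy $(X_i^{(l)})$ of the sample.

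After decoupling, symmetrize one sample at a time. At the cost of a factor $2^j$, this replaces $\pi_jh$ by $\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(j)}_{i_j}h$, with independent random signs. Given the samples, apply Khinchin's inequality $j$ times in $L^\lambda$, and use $|\mathcal H|^{1/\lambda}\le e$. The norm in the lemma is then at most
$$C_j(\lambda/n)^{j/2}\,\big\|\max_hW_h\big\|_{p/2}^{1/2},$$
where $W_h$ is the average of $h^2(X^{(1)}_{i_1},\ldots,X^{(j)}_{i_j})$ over distinct indices. If $|h|\le A$ then $W_h\le W_A$, which gives (i).

Each $W_h$ is an average of means of $n'=\lfloor n/j\rfloor$ independent copies of $h^2$. If $|h|\le B$, Jensen's inequality and $e^x\le1+2x$ on $[0,1]$ give $E\exp(n'W_h/B^2)\le\exp(2n'Eh^2/B^2)$. Hence
$$P(W_h>2Eh^2+tB^2/n')\le e^{-t}.$$
Applying this to $A$ gives (ii). A union bound over $\mathcal H$ gives (iii). ∎

**LEMMA 4.** *Fix $j\ge1$ and assume (IV). Let $n^{-1/2}\le\delta\le n^{-1/2}\log n$ and $\sigma=\delta^{\kappa-j}$. Let $\Lambda\ni0$ be a subset of the ball $|t|\le\delta$ with $\log|\Lambda|=O(\log n)$. For $0<\tau\le1$ put*
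$$Z(\tau)=\sup_{k\ge n}\max\{|\nu_{k,j}(t)-\nu_{k,j}(t')|:\ t,t'\in\Lambda,\ |t-t'|\le\tau\delta\}.$$
*There are $C,\eta>0$ such that, for large $n$ and $2\le p\le\log n$:*

*(i) $\|Z(1)\|_2\le C(n^{-1}\log n)^{j/2}\|A_{j,\delta}\|_2$;*

*(ii) if (V) holds at level $j$ and $p\le n\delta^2$, then*
$$P\{Z(1)>C(n^{-1}\log n)^{j/2}\sigma\}\le e^{-p}+n^{-\eta};$$

*(iii) if (VI) holds at level $j$, then*
$$P\{Z(\tau)>C(p/n)^{j/2}\sigma(\tau^{\epsilon/2}+n^{-\eta})\}\le e^{-p}+n^{-\eta}.$$

**PROOF.** Work one coordinate at a time. Part (i) is Lemma 3(i).

For the other parts, split $\rho_j$ according as $A_{j,\delta}\le B$ or $A_{j,\delta}>B$. Take $B=C\sigma/\delta$ in (ii) and $B=\sigma\delta^{\epsilon-1}$ in (iii). By Lemma 3(i), the contribution of $\{A_{j,\delta}>B\}$ has $L^2$ norm at most $C(n^{-1}\log n)^{j/2}\sigma\delta^\epsilon$. With $\eta=\epsilon/8$, it exceeds $\sigma n^{-j/2-\eta}$ with probability at most $n^{-\eta}$.

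For the truncated part we bound the $L^p$ norm and use $P(|Y|>e\|Y\|_p)\le e^{-p}$. In (ii) we have $B(p/n)^{1/2}\le C\sigma$, so Lemma 3(ii) suffices.

In (iii) we may assume $\tau\ge\delta$. Let $l_0\le l_1$ be the least integers with $2^{-l_0}\le\tau$ and $2^{-l_1}\le\delta$. For $l_0\le l\le l_1$, choose a $2^{-l}\delta$-net in $\Lambda$ with $O(2^{ld})$ points. Join $t$ to $t'$ through their nearest points in these nets.

At stage $l$ there are $O(4^{ld})$ possible links, and their kernels have $L^2$ norm $O(\sigma2^{-l\epsilon})$. There are at most $|\Lambda|$ links from $\Lambda$ to the finest net, with norm $O(\sigma\delta^\epsilon)$. There are $O(\log n)$ stages, and $Bn^{-1/2}\le\sigma\delta^\epsilon$. By Lemma 3(iii), the $L^p$ norm of the truncated part is at most
$$C\sigma n^{-j/2}\Big\{\sum_{l\ge l_0}(p+l)^{j/2}2^{-l\epsilon}+\delta^\epsilon(\log n)^{(j+3)/2}\Big\}\le C\sigma(p/n)^{j/2}(\tau^{\epsilon/2}+n^{-\eta}).\qquad∎$$

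Normal limits for U statistics with shrinking kernels are classical; see Jammalamadaka and Janson (1986). We need the approximation for moments of growing order.

**LEMMA 5.** (Moment comparison.) *Let $n^{-1/2}\le\delta\le n^{-1/2}\log n$. Let $\phi$ be a centred function of one variable and $h$ a canonical symmetric kernel of order $J$. Suppose $|\phi|\le b$, $|h|\le b$ and $\sup_xE|h(x_1,\ldots,x_{J-1},X)|\le b\delta$. Put*
$$V=n^{1/2}U_n\phi+\binom nJ^{1/2}\delta^{-1/2}U_nh,\qquad v=E\phi^2+\delta^{-1}Eh^2.$$
*Then, for $n\ge n_0(b,J)$ and all integers $1\le p\le(\log n)^{1/2}$, the $p$th moment of $V$ differs from that of $N(0,v)$ by at most $n^{-1/(5J)}$.*

**PROOF.** Expand $V^p$, writing $U_nh$ as an average over ordered tuples. Each factor is either a *point* $\phi(X_i)$ or an *edge* $h(X_{i_1},\ldots,X_{i_J})$. Group the terms by their pattern, which records the type of each factor and which indices coincide. There are at most $2^p(Jp)^{Jp}=n^{o(1)}$ patterns.

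A term has mean zero if some index occurs only once. Otherwise its mean factors over the connected components of the pattern. Consider a component with $a$ edges, $c$ points and $r$ distinct indices, and put $\Delta=aJ+c-2r\ge0$. After summing over indices and normalizing, it contributes at most
$$C^{a+c}\,n^{-\Delta/2}\,\delta^{-a/2}\,|E\Pi|,$$
where $\Pi$ is the product of its factors.

If $a=0$, then $r=1$, and this is at most $C^c\delta$ unless $c=2$.

If $a\ge1$, connectedness lets us choose a sequence of $l$ edges covering all $r$ indices, such that each edge after the first meets the earlier ones and contains a new index. Then $r\le lJ-(l-1)$. Bound the other factors by $b$, and integrate out a new index of each chosen edge, in reverse order. This gives $|E\Pi|\le C^{a+c}\delta^l$. Since $n^{-1/2}\le\delta$, the contribution is at most $C^{a+c}\delta^{\Delta+l-a/2}$. The bound on $r$ gives $aJ-2lJ\le\Delta-c-2(l-1)$, and so
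$$\Delta+l-\frac a2\ge\frac{(2J-1)\Delta+c+2(l-1)}{2J}.$$
The right side is at least $1/(2J)$ unless $\Delta=c=0$ and $l=1$. In that case the component consists of two copies of one edge.

So, up to a total error $n^{o(1)}\delta^{1/(2J)}$, only those patterns count in which every component is a doubled point or a doubled edge. There are none for odd $p$. For even $p$ they sum to $(p-1)!!\,v^{p/2}\{1+O(p^2/n)\}$, where the last factor accounts for the disjointness of the indices. Since $v\le2b^2$, the lemma follows. ∎
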